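\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\polar}{polar}
\newcommand{\Align}{\mathrm{Align}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{One Mass Bound Governs Spectral and Euclidean Gradient Descent:\\
A Short Proof for Anisotropic Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braun, Bao, Huang and Imaizumi described how spectral gradient descent (SpecGD) and gradient descent (GD) learn a phase retrieval model whose input covariance has a large spike orthogonal to the signal. SpecGD first grows all directions equally, GD first amplifies the spike, and both then align with the signal. We give a short, self-contained proof of their three main theorems, for the whole range of spike strengths and learning rates. One lemma, common to the two algorithms, bounds the total mass outside the signal direction. This bound makes the signal grow from the first iteration, so the alignment stage requires no analysis of how the other directions interact. One potential function bounds the length of the first stage of GD. The argument works directly in discrete time and also shows that the transition times are sharp.
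\end{abstract}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.15\linewidth}p{0.44\linewidth}p{0.33\linewidth}@{}}
\toprule
Task & \citet{braun2026spectral} & This paper\\
\midrule
Reduction & matrix gradient, invariant algebra, and a singular value decomposition at each step & one change of basis\\[2pt]
Uniform bounds & five barriers: two for SpecGD, and three for GD through a cubic map & one lemma for both algorithms\\[2pt]
GD, Stage I & two sub-phases and a bootstrap & one potential function\\[2pt]
GD, Stage II & two sub-phases, a tracking bound for the spike, and a logistic comparison for the bulk & one inequality, shared with SpecGD\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two discrete-time proofs.}
\label{tab:compare}
\end{table}

\section{Introduction}

The Muon optimizer \citep{jordan2024muon} orthogonalizes the update of each weight matrix before applying it. Its idealized form, spectral gradient descent (SpecGD), steps along the polar factor of the gradient. Models in which the whole trajectory can be followed help to explain how this differs from gradient descent (GD). Three lines of work on such models are relevant here.

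First, quadratic networks admit a coordinatewise description. For isotropic inputs, \citet{sarao2020optimization} show that population gradient flow started at the identity stays diagonal in the eigenbasis of the teacher, and that the eigenvalues compete as in a Lotka--Volterra system.

Second, orthogonalization turns diagonal dynamics into sign dynamics. \citet{ma2026preconditioning} use this to reduce SpecGD for matrix factorization to independent scalar recursions. In linear classification, \citet{vasudeva2026muon} find that SpecGD gives the principal components a common learning speed.

Finally, \citet{braun2026spectral} treat a problem with both competition and anisotropy: phase retrieval with a covariance spike that carries no information. Their Theorems~4.1--4.3 divide the training of each algorithm into a growth stage and an alignment stage, and estimate the length of each. Their proof handles the algorithms separately. For GD, it passes through four sub-phases and estimates the state at the end of each in order to start the next. We know of no other proof of these theorems. We show that the intermediate states are not needed (Table~\ref{tab:compare}).

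\subsection{Contributions}

The theorems are due to \citet{braun2026spectral}. Our contribution is the proof, which uses no outside result beyond the fourth moments of a Gaussian vector.

\begin{itemize}
\item \textbf{One mass bound for both algorithms.} We merge all directions orthogonal to the signal into a single nuisance mass and show that it never exceeds $2$. Signal growth and alignment follow for SpecGD and GD together.
\item \textbf{One potential for the growth stage of GD.} A shifted odds ratio contracts at a fixed rate from initialization until the spike stops growing. Concavity then gives geometric dominance of the spike over the whole stage.
\item \textbf{Sharp transition times.} As a by-product, we obtain both transition times of SpecGD exactly, and matching lower bounds for those of GD.
\end{itemize}

\subsection{Other Related Work}

\paragraph{Ideas retained from the original proof.}
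The scalar recursions are those of \citet{braun2026spectral}, written with signed coordinates. Those authors trap each nuisance coordinate of SpecGD within one step of a threshold. We apply this idea to the total mass, and to GD as well. They also deduce signal growth from uniform bounds, for SpecGD and for gradient flow. In the first stage of GD, they observe that the signal and the bulk move slowly, and that this slow drift is what ends the growth of the spike. Our potential relies on both observations.

\paragraph{Logistic dynamics.}
Logistic growth of individual modes is familiar from linear networks \citep{saxe2014exact}, and discrete versions arise in sparse recovery \citep{vaskevicius2019implicit}. Passing to the odds ratio is the classical way to linearize the logistic equation. \citet{braun2026spectral} use it for the bulk in their third sub-phase. We use it for the spike, with a shift that absorbs the drift of the other coordinates.

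\paragraph{Other spectral dynamics.}
Equal growth of singular values under spectral updates also appears in \citet{dragutinovic2026muon} and \citet{rhee2026muon}. \citet{long2026finite} studies quadratic networks when the polar factor is replaced by finitely many Newton--Schulz iterations.

\subsection{Notations}
Asymptotic notation refers to $d\to\infty$, and $f\lesssim g$ means $f=O(g)$. Implied constants may depend on the fixed numbers $\kappa,\delta$ below and on the constants in Assumption~\ref{ass:lambda}. They never depend on the iteration or on the learning rate of GD. We set $\Sign(0)=0$ and write $e_1,\dots,e_d$ for the standard basis of $\R^d$.

\section{Statistical Framework}\label{sec:framework}

The setting is that of \citet{braun2026spectral}. Both assumptions below are in force throughout.

\paragraph{Data generation.}
Let $w_\star,v\in\R^d$ be orthonormal vectors, called the signal and the spike. The data are
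\[
x\sim\mathcal N(0,Q),\qquad Q=I_d+\lambda vv^\top,\qquad y=(x^\top w_\star)^2+\nu,
\]
where $\nu\sim\mathcal N(0,\sigma^2)$ is independent of $x$. We write $\Lambda\coloneqq1+\lambda$ for the variance along the spike.

\begin{assumption}\label{ass:lambda}
The spike strength satisfies $\log d\lesssim\lambda\lesssim d$.
\end{assumption}

\paragraph{Model, loss and alignment.}
A weight matrix $W\in\R^{d\times d}$ predicts $x^\top Mx$, where $M=WW^\top$. Its quality is measured by
\[
\mathcal L(W)=\E\,(y-x^\top Mx)^2,\qquad \Align(M)=\frac{w_\star^\top Mw_\star}{\|M\|_F}.
\]

\paragraph{Initialization.}
Both algorithms start from $\theta R$ with $R$ orthogonal. The results hold for every such $R$, and hence for a uniformly random one.

\begin{assumption}\label{ass:theta}
The scale $\theta>0$ is given by $\theta^2=1/(d\log d)$.
\end{assumption}

\paragraph{Optimization.}
Let $\polar(A)=A(A^\top A)^{-1/2}$, with the Moore--Penrose inverse. SpecGD and GD are, respectively,
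\[
W_{k+1}=W_k-\eta\,\polar\bigl(\nabla\mathcal L(W_k)\bigr),
\qquad
\tilde W_{k+1}=\tilde W_k-\tilde\eta\,\nabla\mathcal L(\tilde W_k).
\]
A tilde marks the quantities of GD. We omit it in statements that cover both algorithms.

\section{Reduced Dynamics}\label{sec:reduced}

\subsection{Diagonal Coordinates}

Fix an orthogonal matrix $U$ whose first two columns are $w_\star$ and $v$, and put $V=R^\top U$. Then $U^\top QU=\diag(q_1,\dots,q_d)$, where $q_2=\Lambda$ and all other $q_i$ equal $1$. For $s\in\R^d$, define the \emph{signal mass} $a$, the \emph{nuisance mass} $n$ and the \emph{drives} $h_i$ by
\begin{equation}\label{eq:drives}
a=s_1^2,\qquad n=\sum_{i\ge2}q_is_i^2,\qquad
h_1=3-3a-n,\qquad h_i=1-a-n-2q_is_i^2\quad(i\ge2).
\end{equation}

\begin{lemma}\label{lem:diag}
Both algorithms have iterates $W_k=U\diag(s_{1,k},\dots,s_{d,k})V^\top$, where $s_{i,0}=\theta$ and
\begin{align}
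s_{i,k+1}&=s_{i,k}+\eta\,\Sign(h_{i,k}s_{i,k}) &&\text{for SpecGD},\label{eq:spec}\\
s_{i,k+1}&=(1+4\tilde\eta\,q_ih_{i,k})\,s_{i,k} &&\text{for GD}.\label{eq:gd}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:diag}. The coordinates $i\ge3$, which form the \emph{bulk}, start equal and obey the same rule, so they stay equal. With $b_k=s_{2,k}^2$ and $c_k=s_{3,k}^2$, we therefore have
\[
M_k=a_k\,w_\star w_\star^\top+b_k\,vv^\top+c_k\,(I_d-w_\star w_\star^\top-vv^\top),
\qquad n_k=\Lambda b_k+(d-2)c_k.
\]

\subsection{The Two Stages}

Fix a level $\delta\in(0,1/4)$. Stage~I (growth) ends at $T_1$ and Stage~II (alignment) ends at $T_2$, where
\[
T_1\coloneqq\inf\{k\ge0:b_{k+1}\le b_k\},\qquad T_2\coloneqq\inf\{k\ge T_1:a_k\ge\delta\}.
\]
The same formulas define $\tilde T_1$ and $\tilde T_2$ for GD.

\section{Main Results}\label{sec:main}

The following are Theorems~4.1--4.3 of \citet{braun2026spectral}, with explicit constants and time ranges.

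\subsection{Dynamics of SpecGD}

\begin{theorem}[Stage I]\label{thm:spec1}
Run SpecGD with $\eta=\kappa/\sqrt{d+\lambda}$, where $\kappa\in(0,1/4]$ is fixed. For all large $d$:
\begin{itemize}
\item[(i)] $T_1\le\lceil1/\kappa\rceil=O(1)$;
\item[(ii)] $a_k=b_k=c_k=(\theta+k\eta)^2$ for all $k\le T_1$.
\end{itemize}
\end{theorem}

The signal keeps the same pace in the second stage, while the other coefficients stay small.

\begin{theorem}[Stage II]\label{thm:spec2}
In the setting of Theorem~\ref{thm:spec1}, for all large $d$:
\begin{itemize}
\item[(i)] $T_2=\lceil(\sqrt\delta-\theta)/\eta\rceil=\Theta(\eta^{-1})$;
\item[(ii)] $a_k=(\theta+k\eta)^2$ for all $k\le T_2$, while $b_k\le2/\Lambda$ and $c_k\le2/(d-2)$ for all $k\ge0$.
\end{itemize}
For every $k\ge T_2$, we have $\delta\le a_k\le2$ and $\Align(M_k)=1-O(\lambda^{-2}+d^{-1})=1-o(1)$.
\end{theorem}

\subsection{Comparison with GD}

\begin{theorem}\label{thm:gd}
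Run GD with any $0<\tilde\eta\le1/(16\Lambda)$. For all large $d$:
\begin{itemize}
\item Stage I.
\begin{itemize}
\item[(i)] $1\le\tilde T_1\le\lceil(\tilde\eta\Lambda)^{-1}\log(1/\theta)\rceil=O((\tilde\eta\lambda)^{-1}\log d)$;
\item[(ii)] for all $k\le\tilde T_1$,
\[
\tilde b_k\ge e^{\omega k}\,\tilde b_0,\qquad
\max\Bigl\{\frac{\tilde a_k}{\tilde b_k},\frac{\tilde c_k}{\tilde b_k}\Bigr\}=O(e^{-\omega k}),
\qquad\text{where}\quad
\omega\coloneqq\frac1{\tilde T_1}\log\frac1{4\Lambda\theta^2}\gtrsim\tilde\eta.
\]
\end{itemize}
\item Stage II.
\begin{itemize}
\item[(i)] $\tilde T_2=\Theta(\tilde\eta^{-1}\log d)$;
\item[(ii)] $\tilde a_k\ge(1+\tilde\eta)^{2k}\,\tilde a_0$ for all $k\le\tilde T_2$, while $\tilde b_k\le2/\Lambda=o(1)$ and $\tilde c_k\le2/(d-2)=o(1)$ for all $k\ge0$.
\end{itemize}
\end{itemize}
For every $k\ge\tilde T_2$, we have $\delta\le\tilde a_k\le2$ and $\Align(\tilde M_k)=1-O(\lambda^{-2}+d^{-1})$.
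\end{theorem}

\begin{remark}[Relation to the original statements]\label{rem:reading}
The original Theorem~4.2 prints the formula for $a_k$ with the range $k\ge T_1$. It also asserts that $a_k$ stays bounded, so the formula has to be read within Stage~II, as above. The growth laws for GD likewise refer to their own stages.

The original Theorem~4.3 bounds the two ratios by $O(\varrho^k)$ for an unspecified $\varrho\in(0,1)$. We take $\varrho=e^{-\omega}$. Appendix~\ref{app:sharp} shows that this bound implies every valid bound of that form, and that $\varrho$ cannot in general be an absolute constant.
\end{remark}

\section{Proof Outline}\label{sec:outline}

This section explains the two ideas. Appendices~\ref{app:diag}--\ref{app:stage2} contain the complete proof.

\subsection{A Common Mass Bound}

Under either algorithm, a coordinate is pushed away from zero only if its drive is positive. By \eqref{eq:drives}, $a\ge1$ forces $h_1\le0$, and $n\ge1$ forces $h_i\le0$ for every $i\ge2$. Neither mass can therefore exceed $1$ by more than the effect of one step.

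\begin{lemma}\label{lem:mass}
With the learning rates of Section~\ref{sec:main} and $d$ large, both algorithms satisfy $a_k\le2$ and $n_k\le2$ for all $k$. For GD, every multiplier $1+4\tilde\eta q_ih_{i,k}$ lies in $[-3/4,5/4]$.
\end{lemma}

\subsection{Stage I: A Shifted Odds Ratio}

Under SpecGD, all coordinates move together until the smallest drive, that of the spike, ceases to be positive. Under GD, the variable $u=3\Lambda\tilde b$ grows logistically, and $h_2$ is its distance to a capacity close to $1$. The odds ratio $h_2/u$ decays geometrically, at first because $u$ grows and later because $h_2$ shrinks. Geometric decay alone does not bring $h_2$ to zero in finite time. However, the growing signal lowers the capacity at each step, and so the decay persists when $h_2$ is replaced by $h_2+\theta^2/\Lambda$. This shifted ratio exceeds $\theta^2/\Lambda$ as long as the stage lasts, which bounds $\tilde T_1$.

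\subsection{Stage II: Uninterrupted Signal Growth}

Lemma~\ref{lem:mass} gives $h_1\ge1-3a$ at all times. The signal thus grows whenever $a\le1/4$, however the nuisance mass is divided between the spike and the bulk. The bound $\Lambda b+(d-2)c\le2$ also makes both negligible in Frobenius norm, which gives alignment.

\section{Discussion and Future Work}

The two-sided estimates allow a direct comparison of the algorithms. The first stage takes $O(1)$ steps for SpecGD and $\Omega(\log d)$ steps for GD (Appendix~\ref{app:sharp}). For the second, $T_2=\Theta(\sqrt d)$, while $\tilde T_2=\Theta(\lambda\log d)$ at the largest admissible $\tilde\eta$. At these learning rates, SpecGD reaches the level $\delta$ first if $\lambda\log d\gg\sqrt d$, and GD does if $\lambda\log d\ll\sqrt d$.

The mass bound uses the nuisance spectrum only through $\Tr Q$ and the largest eigenvalue of $Q$. It may therefore be useful for power-law covariances that have $w_\star$ as an eigenvector. Alignment would need a further argument there, since a direction of low variance can have a large coefficient and little mass. We have not revisited the continuous-time results or the finer sub-phase estimates in the appendices of \citet{braun2026spectral}, which are not part of the three theorems.

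\newpage
\appendix

\noindent
Appendices~\ref{app:diag} and~\ref{app:mass} prove the two lemmas, and Appendices~\ref{app:stage1} and~\ref{app:stage2} prove the theorems. Appendix~\ref{app:sharp} contains complements that the proof does not use. From now on we drop all tildes and take $d$ large. The assumptions then give $\Lambda\ge3$, $(d+\lambda)\theta^2=o(1)$, and $\eta=o(1)$ for both algorithms.

\section{Derivation of the Reduced Dynamics}\label{app:diag}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
The gradient and the polar factor are both equivariant under $W\mapsto U^\top WV$. We may therefore assume that $w_\star=e_1$, $Q=\diag(q_i)$ and $W_0=\theta I_d$. At $W=\diag(s)$,
\[
\nabla\mathcal L(W)=4\,\E\Bigl[\Bigl(\sum_js_j^2x_j^2-x_1^2\Bigr)xx^\top\Bigr]W.
\]
The off-diagonal entries of the expectation vanish by the symmetry $x_i\mapsto-x_i$. Since $\E[x_i^2x_j^2]=q_iq_j(1+2\cdot\mathbf 1_{i=j})$, its $i$-th diagonal entry is
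\[
q_i\bigl(a+n-1+2q_i(s_i^2-\mathbf 1_{i=1})\bigr)=-q_ih_i.
\]
Thus $\nabla\mathcal L(W)=-4\diag(q_ih_is_i)$, whose polar factor is $-\diag(\Sign(h_is_i))$. The lemma follows by induction.
\end{proof}

\section{The Mass Bound}\label{app:mass}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Whenever $a,n\le2$, \eqref{eq:drives} gives $h_i\ge-7$ and $q_ih_i\le\Lambda$ for all $i$. The multipliers of GD at such a time lie in $[-3/4,5/4]$, because $4\eta q_i\le4\eta\Lambda\le1/4$.

We prove $a_k,n_k\le2$ by strong induction on $k$. Both masses are below $1$ at time $0$. Let $I$ be either $\{1\}$ or $\{2,\dots,d\}$, and write $\|s\|_I^2=\sum_{i\in I}q_is_i^2$ for the corresponding mass. Given $k\ge1$, let $j$ be the last time before $k$ at which $\|s_{\cdot,j}\|_I<1$. At all times strictly between $j$ and $k$, \eqref{eq:drives} gives $h_i\le0$ for every $i\in I$.

\emph{SpecGD.} The step at time $j$ raises $|s_i|$ by at most $\eta$. A step with $h_i\le0$ replaces $|s_i|$ by at most $\max\{|s_i|,\eta\}$. Hence $|s_{i,k}|\le|s_{i,j}|+\eta$ for $i\in I$, and the triangle inequality gives
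\[
\|s_{\cdot,k}\|_I<1+\eta\sqrt{\Tr Q}=1+\kappa\le\tfrac54.
\]

\emph{GD.} By the induction hypothesis, the multipliers at time $j$ have modulus at most $5/4$. For $i\in I$, those at times strictly between $j$ and $k$ lie in $[-3/4,1]$. Hence $\|s_{\cdot,k}\|_I<5/4$ again.

Since $(5/4)^2<2$, the induction is complete.
\end{proof}

\section{Analysis of Stage I}\label{app:stage1}

\subsection{SpecGD}

\begin{proof}[Proof of Theorem~\ref{thm:spec1}]
If all coordinates equal $t>0$, the smallest drive is $h_2=1-(d+3\lambda+2)t^2$. By \eqref{eq:spec}, all coordinates therefore equal $\theta+k\eta$ up to and including the first time at which $h_2\le0$. That time is
\[
\Bigl\lceil\frac{(d+3\lambda+2)^{-1/2}-\theta}{\eta}\Bigr\rceil\in\bigl[1,\lceil1/\kappa\rceil\bigr].
\]
There $s_2\ge\eta$, so the next step does not increase $b$. This time is therefore $T_1$.
\end{proof}

\subsection{GD}\label{app:stage1gd}

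\begin{proof}[Proof of Theorem~\ref{thm:gd}, Stage I]
Put $\gamma=\eta\Lambda\le1/16$ and $K=\lceil\gamma^{-1}\log(1/\theta)\rceil$, and write
\[
u_k=3\Lambda b_k,\qquad z_k=a_k+(d-2)c_k,\qquad g_k=h_{2,k}=1-u_k-z_k.
\]
Then $u_{k+1}=(1+4\gamma g_k)^2u_k$. The multiplier is at least $-3/4$ by Lemma~\ref{lem:mass}, so $T_1$ is the first time at which $g_k\le0$. As $g_0=1-o(1)$, we have $T_1\ge1$.

\medskip\noindent\textbf{Step 1: the signal and the bulk increase slowly.}
For $i\ne2$ the multipliers have modulus at most $1+12\eta$. Moreover $\eta K=O(1)$, because $\lambda\gtrsim\log d$. Hence
\begin{equation}\label{eq:slow}
a_k,c_k=O(\theta^2)\quad\text{and}\quad z_k=O(1/\log d)\le\tfrac14\qquad(k\le K).
\end{equation}
For $k<\min\{T_1,K\}$ we have $u_k<1$, so $a_k+n_k=z_k+u_k/3\le1/3+o(1)$. This gives $h_{1,k}\ge1$ and $h_{3,k}>0$. Thus $a$ and $c$ increase from their initial value $\theta^2$, and
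\begin{equation}\label{eq:drift}
z_{k+1}\ge z_k+8\eta\theta^2,\qquad u_{k+1}\ge(1+8\gamma g_k)u_k\qquad(k<\min\{T_1,K\}).
\end{equation}

\medskip\noindent\textbf{Step 2: the potential.}
Suppose that $T_1>K$. Let $\varepsilon=\theta^2/\Lambda$ and $\Phi_k=(g_k+\varepsilon)/u_k$. For $k<K$, \eqref{eq:drift} and $u_k<1$ give
\[
0<g_{k+1}+\varepsilon\le g_k+\varepsilon-8\gamma u_kg_k-8\gamma\varepsilon\le(1-8\gamma u_k)(g_k+\varepsilon).
\]
We divide by $u_{k+1}$ and use $u_k+g_k=1-z_k\ge3/4$ and $\gamma\le1/16$:
\[
\frac{\Phi_{k+1}}{\Phi_k}\le\frac{1-8\gamma u_k}{1+8\gamma g_k}\le\frac1{1+8\gamma(u_k+g_k)}\le\frac1{1+6\gamma}\le e^{-4\gamma}.
\]
Since $\Phi_0\le1/u_0=1/(3\Lambda\theta^2)$, it follows that $\Phi_K\le\theta^4\Phi_0\le\varepsilon/3$. But $g_K>0$ and $u_K<1$ give $\Phi_K>\varepsilon$. This contradiction shows that $T_1\le K$, which is (i).

\medskip\noindent\textbf{Step 3: spike dominance.}
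From $g_{T_1}\le0$ and \eqref{eq:slow} we get $u_{T_1}\ge3/4$, that is, $b_{T_1}/b_0\ge1/(4\Lambda\theta^2)=e^{\omega T_1}$. By \eqref{eq:drift}, $g_k$ decreases during the stage. The increments $2\log(1+4\gamma g_k)$ of $\log b_k$ therefore decrease, so $\log b_k$ lies above its chord on $[0,T_1]$:
\[
b_k\ge b_0\,(b_{T_1}/b_0)^{k/T_1}\ge\theta^2e^{\omega k}.
\]
The bound on $a_k/b_k$ and $c_k/b_k$ now follows from \eqref{eq:slow}. Finally, $\Lambda\theta^2=o(1)$ gives $\omega\ge1/K\gtrsim\eta$. This proves (ii).
\end{proof}

\section{Analysis of Stage II for Both Algorithms}\label{app:stage2}

\begin{proof}[Proof of Theorem~\ref{thm:spec2} and of the rest of Theorem~\ref{thm:gd}]
For all $k$, Lemma~\ref{lem:mass} gives $a_k\le2$, $b_k\le2/\Lambda$ and $c_k\le2/(d-2)$. It also gives $h_{1,k}\ge1-3a_k$, so
\begin{equation}\label{eq:signal}
\tfrac14\le h_{1,k}\le3\qquad\text{whenever }a_k\le\tfrac14.
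\end{equation}

\medskip\noindent\textbf{Step 1: growth.}
We have $a_k=o(1)$ for $k\le T_1$, by Theorem~\ref{thm:spec1} or by \eqref{eq:slow}. Hence $T_2$ is the first time $k\ge0$ at which $a_k\ge\delta$. For $k\le T_2$, inserting \eqref{eq:signal} into \eqref{eq:spec} and \eqref{eq:gd} yields
\[
s_{1,k}=\theta+k\eta\quad\text{(SpecGD)},\qquad
\theta(1+\eta)^k\le s_{1,k}\le\theta(1+12\eta)^k\quad\text{(GD)}.
\]
These are the stated growth laws. They give $T_2=\lceil(\sqrt\delta-\theta)/\eta\rceil$ for SpecGD, and $T_2=\Theta(\eta^{-1}\log(\sqrt\delta/\theta))=\Theta(\eta^{-1}\log d)$ for GD.

\medskip\noindent\textbf{Step 2: persistence and alignment.}
If $a_k\le1/4$, then $a_{k+1}\ge a_k$ by \eqref{eq:signal}. If $a_k>1/4$, then $a_{k+1}\ge1/4-O(\eta)\ge\delta$, because $|h_{1,k}|\le5$ and $a_k\le2$ limit the change of $s_1$ to $O(\eta)$. Thus $a_k\ge\delta$ for all $k\ge T_2$. For these $k$,
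\[
\Align(M_k)=\Bigl(1+\frac{b_k^2+(d-2)c_k^2}{a_k^2}\Bigr)^{-1/2}
\ge1-\frac2{\delta^2}\Bigl(\frac1{\Lambda^2}+\frac1{d-2}\Bigr).\qedhere
\]
\end{proof}

\section{Additional Results for GD}\label{app:sharp}

We keep the notation of Appendix~\ref{app:stage1gd}.

\paragraph{The step after each stage.}
The original Theorem~4.3 writes its growth laws, up to constant factors, with $b_{k+1}$ and $a_{k+1}$ on the left. Before the last index of each stage they are immediate from Theorem~\ref{thm:gd}, and they hold at the last index too. Indeed, $u_{T_1}\le(5/4)^2u_{T_1-1}<25/16$ and $z_{T_1}\le1/4$ give $g_{T_1}>-1$, so $b_{T_1+1}\ge(3/4)^2b_{T_1}$. Also $a_{T_2+1}\ge\delta\ge(\delta/2)a_{T_2}$.

\paragraph{Misalignment.}
At time $T_1$ we found $a=O(\theta^2)$, $b\ge1/(4\Lambda)$ and $c\ge\theta^2$. This recovers Corollary~D.2 of \citet{braun2026spectral}:
\[
\Align(M_{T_1})\le\min\Bigl\{\frac ab,\ \frac a{c\sqrt{d-2}}\Bigr\}\lesssim\min\Bigl\{\frac\lambda{d\log d},\ \frac1{\sqrt d}\Bigr\}.
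\]

\paragraph{The bound on $T_1$ is sharp.}
We use the same potential with a larger shift, $\Psi_k=(g_k+1/\Lambda)/u_k$. For $k<T_1$,
\[
u_{k+1}-u_k\le8\gamma g_k+16\gamma^2g_k^2\le9\gamma g_k,\qquad
z_{k+1}-z_k\le\tfrac14(24\eta+144\eta^2)\le9\gamma/\Lambda.
\]
Hence $g_{k+1}+1/\Lambda\ge(1-9\gamma)(g_k+1/\Lambda)$. Since $1-9\gamma\ge e^{-16\gamma}$ and $u_{k+1}\le e^{8\gamma}u_k$, we get $\Psi_{k+1}\ge e^{-24\gamma}\Psi_k$. Now $\Psi_0\ge1/(6\Lambda\theta^2)$ and $\Psi_{T_1}\le4/(3\Lambda)$, so $e^{24\gamma T_1}\ge1/(8\theta^2)$. Therefore $T_1=\Theta((\eta\lambda)^{-1}\log d)$.

\paragraph{The rate $\omega$ is sharp.}
Suppose that $a_k/b_k\le C\varrho^k$ for all $k\le T_1$, with $C\ge1$. Since $a_{T_1}/b_{T_1}\ge\Lambda\theta^2/2=e^{-\omega T_1}/8$, we have $e^{-\omega T_1}\le8C\varrho^{T_1}$. Raising this to the power $k/T_1$ gives $e^{-\omega k}\le8C\varrho^k$ for all $k\le T_1$. The bound of Theorem~\ref{thm:gd} thus implies the supposed one, up to a constant factor.

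If $\lambda\le d^{\alpha}$ for a fixed $\alpha<1$, then $\omega=\Theta(\eta\lambda)$, which is of constant order at the largest learning rate. If $\lambda=d$, then $a_{T_1}/b_{T_1}\gtrsim1/\log d$ while $T_1\gtrsim\log d$, so no fixed $\varrho<1$ is valid at any admissible learning rate.

\end{document}
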